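# The computational price of correlation for SURE estimators in heteroscedastic hierarchical normal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ normal vectors of dimension $d$ with bounded means and known, bounded covariance matrices. The benchmark is the best shrinkage estimator generated by a normal prior with bounded mean and diagonal covariance. Suppose that each noise correlation matrix has condition number at most $\kappa$, and that the variances within each vector differ by a factor of at most $V$. For fixed $\kappa$ and $V$, exhaustive minimization of Stein's unbiased risk estimate (SURE) attains the benchmark once $N\gg\log d$. We show that polynomial-time estimation is governed instead by
$$\Omega=\log(2V)\Big/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
We construct a polynomial-time estimator that attains the benchmark with $N=d^a$ whenever $a>25\Omega+5$. Under the noisy XOR conjecture, no polynomial-time estimator does so when $a<c\Omega-2$, where $c>0$ is absolute. A lower bound of the same order holds unconditionally for low-degree polynomial estimators. If $\kappa\le1+1/(300V)$, a polylogarithmic $N$ suffices in polynomial time.

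*Keywords:* Correlation effect; Heteroscedasticity; Multivariate shrinkage; Statistical–computational gap; Stein's unbiased risk estimate.

*Mathematics Subject Classification:* 62C12, 62J07, 68Q17.

## 1. Introduction

The estimator of James and Stein (1961) can be read as a posterior mean with an estimated prior, and Efron and Morris (1973) developed this reading into a general method. When the variances are unequal, the way the prior is estimated matters. Xie et al. (2012) chose its parameters by minimizing SURE. They proved that the result is asymptotically as good as the best choice of parameters, whether or not the prior describes the means.

Ghoreishi (2018) carried this guarantee to bivariate observations with a diagonal prior covariance, and singled out the noise correlations as the main difficulty. His theorems assume correlations of one sign, each bounded in absolute value by the ratio of the smaller standard deviation to the larger. His estimator is computed by a grid search. Kwon (2025) proved optimality in any fixed dimension, for unrestricted prior covariance, under moment conditions and a lower bound on the noise eigenvalues. Ghosh et al. (2026) obtained fast rates for SURE over much larger classes of priors.

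These results concern a global minimizer of SURE. The criterion is not convex in the prior variances, and a grid has exponentially many points in the dimension. We therefore ask when the guarantee of SURE can be delivered by any feasible estimator, and how the answer depends on the correlations.

We assume bounded means and covariance matrices, and a prior with bounded mean and diagonal covariance. With $\kappa$, $V$ and $\Omega$ as in the abstract, the results are:

1) An iterated, convex form of SURE attains the oracle risk in polynomial time when $N\ge d^a$ and $a>25\Omega+5$. The exponent does not depend on the accuracy required, and the scales of different vectors may be arbitrarily unequal.

2) Under the noisy XOR conjecture, every polynomial-time estimator, linear or not, needs $a\ge c\Omega-2$. Exhaustive search needs only $N\gg\log d$.

3) Consequently, under that conjecture, the exponent has order $\sqrt\kappa\log(2V)$ for large $\kappa$. It stays bounded exactly when the correlations obey a power-law version of Ghoreishi's condition.

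Several ingredients have precedents. Hazan et al. (2015) replaced a matrix inverse by a polynomial and fitted its monomials freely, in a missing-data problem. Their degree grows with the accuracy, and removing that growth is the main step in our upper bound. The Chebyshev polynomials and residual corrections come from iterative linear algebra; see Saad (2003). The use of random XOR against unrestricted learners follows Daniely (2016). Encoding a long product in a matrix inverse is an idea related to Valiant (1979) and Harrow et al. (2009). Low-degree estimation bounds were developed by Schramm and Wein (2022).

Section 2 gives the notation. The estimator and its risk bound are in Section 3, and the lower bounds are in Section 4. Section 5 combines them. All proofs are in the appendix.

## 2. Preliminaries

Let $d\ge2$ and $n=Nd$. We observe independent vectors
$$Y_i=\theta_i+\varepsilon_i,\qquad \varepsilon_i\sim N_d(0,A_i),\qquad i=1,\dots,N,$$
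where the $\theta_i$ are fixed and the $A_i$ are known and positive definite. For known $B,\kappa,V\ge1$, we assume:

- **C1)** $A_i\preceq I$ and $\theta_i\in[-B,B]^d$.
- **C2)** The correlation matrix of each $A_i$ has condition number at most $\kappa$.
- **C3)** The largest diagonal entry of each $A_i$ is at most $V$ times its smallest.

Put
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Omega=\frac{\log(2V)}{\log(1/q)},\qquad \ell=\log(2n\kappa VB),$$
with $\Omega=0$ if $\kappa=1$. The letters $c,C$ denote positive absolute constants.

The working prior $N_d(\mu,\Lambda)$ gives the estimators
$$\hat\theta_i^{\Lambda,\mu}=Y_i-b_i^{\Lambda,\mu},\qquad b_i^{\Lambda,\mu}=A_i(A_i+\Lambda)^{-1}(Y_i-\mu).\tag{2.1}$$
Here $\mu\in[-B,B]^d$ and $\Lambda=\mathrm{diag}(\lambda_j)$ with $\lambda_j\in[0,\infty]$, infinite values being understood as limits. The risk and the oracle risk are
$$R(\theta,\hat\theta)=\frac1n\sum_iE|\hat\theta_i-\theta_i|^2,\qquad R^*(\theta)=\min_{\Lambda,\mu}R(\theta,\hat\theta^{\Lambda,\mu})\le1 .$$
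Their difference is the *regret*.

A polynomial-time estimator is a possibly randomized algorithm that reads $(Y_i,A_i)$ to polynomially many binary digits. For fixed $B,\kappa,V$, let $\alpha(\kappa,V)$ be the infimum of the rational $a>0$ with the following property: for $N=\lceil d^a\rceil$, some polynomial-time estimator has regret at most $o(1)$ as $d\to\infty$, uniformly under C1–C3.

A *rule* is a collection $f_i=F_iY_i+c_i$ with nonrandom $F_i,c_i$. It defines the estimator $Y-f$. Write
$$|f|_n^2=\frac1n\sum_i|f_i|^2,\qquad \|f\|^2=E|f|_n^2,\qquad R(f)=\|f-\varepsilon\|^2,$$
$$SURE(f)=|f|_n^2+\frac1n\sum_i\mathrm{tr}(A_i-2F_iA_i).$$
Then
$$SURE(f)-R(f)=|f|_n^2-\|f\|^2.\tag{2.2}$$
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. With $H=B\sqrt{\kappa Vd}$, define a second norm on rules by
$$\nu(f)=\max_i\max\big\{\|F_iA_i^{1/2}\|/\|A_i\|^{1/2},\ |c_i|/H\big\}.$$
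Each $A_i$ has condition number at most $\kappa V$, so $\|F_i\|\le\sqrt{\kappa V}\,\|F_iA_i^{1/2}\|/\|A_i\|^{1/2}$. Since $A_i^{1/2}(A_i+\Lambda)^{-1}A_i^{1/2}$ is a contraction, we get
$$\nu(b^{\Lambda,\mu})\le1,\qquad |f|_n\le\nu(f)\big(2H+|A^{-1/2}\varepsilon|_n\big),\qquad\|f\|\le3H\nu(f).\tag{2.3}$$

We now suppress the index $i$; matrix formulas hold for each vector separately. Let $T$ be the diagonal part of $A$ times the smallest eigenvalue of its correlation matrix. Then $T\preceq A\preceq\kappa T$, and $T$ has condition number at most $V$. Set
$$Q=\Lambda(\Lambda+T)^{-1},\qquad G=I-TA^{-1}.$$
Since $I-QG=(I-Q)(A+\Lambda)A^{-1}$ for finite $\Lambda$, formula (2.1) becomes
$$b^{\Lambda,\mu}=(I-QG)^{-1}(I-Q)(Y-\mu).\tag{2.4}$$

**Remark 2.1.** Both procedures in Section 3 leave the vectors with $\|A_i\|<1/n$ unshrunk and omit them from all sums, keeping the factor $1/n$. This costs at most $1/n$ in regret. For the remaining vectors, the diagonal entries of $T$ lie in $[1/(n\kappa V),1]$. Both procedures end by truncating each coordinate to $[-B,B]$, which cannot increase the loss.

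## 3. Asymptotic properties of an iterated SURE estimator

For comparison, we first record what exhaustive search achieves.

**Theorem 3.1.** *Under C1–C3, if $N\ge\ell$, minimizing SURE over a suitable grid of at most $e^{Cd\ell}$ values of $(\Lambda,\mu)$ gives regret at most $C\sqrt{\ell/N}$.*

To avoid the search, we enlarge the class (2.1) to a convex set built around the current fit. Put $\tau=1/(300V)$, and define polynomials $r,p,\pi$ and an integer $s$ as follows.

- *Weak correlation, $\kappa\le1+\tau$.* Take $r=1$, $p=0$, $\pi=1$ and $s=1$.
- *Otherwise.* Let $j_0=\lceil\sqrt\kappa\rceil$ and $j_1=\lceil\log(2/\tau)/\log(1/q)\rceil$. With $\mathrm{Ch}_j$ the Chebyshev polynomial of degree $j$, take
$$r(x)=x\cdot\frac{1-\mathrm{Ch}_{j_0}(2x-1)}{2j_0^2(1-x)}\cdot\frac{\mathrm{Ch}_{j_1}\!\big(\frac{2\kappa x}{\kappa-1}-1\big)}{\mathrm{Ch}_{j_1}\!\big(\frac{\kappa+1}{\kappa-1}\big)},\qquad p(x)=\pi(x)=\frac{1-r(x)}{1-x},\tag{3.1}$$
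and $s=2(j_0+j_1)=2\deg r$. Note that $r(1)=1$.

Because $\sqrt\kappa\le1+2/\log(1/q)$, in both cases
$$s\le25\Omega+6.\tag{3.2}$$

Given a rule $f$ with slope $F$, and given $(\Lambda,\mu)$, define
$$\hat P=(I-F)AT^{-1}/\kappa,\qquad D=\pi(QG')\big\{Q/\kappa-(I-QG')\hat P'\big\},$$
$$\varrho=(I-Q)(Y-\mu)-(I-QG)f,$$
$$g^{\Lambda,\mu}=f+p(QG)\varrho+(I+\kappa\hat PG)\,r(QG)\varrho-\tau D'Df.\tag{3.3}$$
The rule $g^{\Lambda,\mu}$ is a polynomial in $(Q,\mu)$. Its excess risk over $b^{\Lambda,\mu}$ is at most a small multiple of the *squared* distance from $b^{\Lambda,\mu}$ to the current fit.

**Lemma 3.1.** *Under C1–C3, let $\nu(f)\le2$, $b=b^{\Lambda,\mu}$ and $g=g^{\Lambda,\mu}$. Then $\nu(g)\le3/2$ and*
$$R(g)+\|g-b\|^2\le R(b)+\tfrac16\|b-f\|^2.$$

**Lemma 3.2.** *Under C1–C3, let $\nu(f)\le2$, $s\le\ell$ and $\gamma=1/(nH)$. There are rules $\phi_1,\dots,\phi_M$, determined by $f$ and the $A_i$, such that:*

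i) *$M\le(C\ell)^{6s}d^s$ and $\sum_a\nu(\phi_a)\le e^{C\ell^2}$;*

ii) *every $g^{\Lambda,\mu}$ is within $\nu$-distance $\gamma$ of some $\sum_ax_a\phi_a$ with $x\in[-1,1]^M$;*

iii) *the $\phi_a$ can be computed in time polynomial in $n$, $M$ and $\ell$.*

Define the convex set
$$\mathcal F(f)=\Big\{\textstyle\sum_ax_a\phi_a:\ x\in[-1,1]^M,\ \nu\big(\sum_ax_a\phi_a\big)\le2\Big\}.$$
The *iterated SURE estimator* starts from $f^0=0$ and performs $n_0=\lceil\log_2n\rceil$ rounds of two steps.

1) Minimize SURE over $\mathcal F(f^j)$ to within $1/n$.

2) Multiply the coefficients by $1-\gamma$ and round them toward zero to multiples of $\gamma e^{-C\ell^2}$, with $C$ as in Lemma 3.2. Call the result $f^{j+1}$.

The second step stays in $\mathcal F(f^j)$ and moves the rule by at most $3\gamma$ in $\nu$. The output is $Y-f^j$, where $f^j$ has the smallest SURE among $f^1,\dots,f^{n_0}$. If the bound in the next theorem is at least one, the output is simply $Y$.

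**Theorem 3.2.** *Under C1–C3, the iterated SURE estimator satisfies*
$$R(\theta,\hat\theta)-R^*(\theta)\le(C\ell)^{Cs}\sqrt{d^{\,s-1}/N}.$$
*Its running time is polynomial in $\ell$ and the size of the input, with an absolute exponent.*

**Remark 3.1.** A polynomial approximation of fixed degree to (2.4) leaves an error that enters the risk linearly, through its inner product with the oracle's error. The last term of (3.3) undoes some shrinkage in the directions where this inner product can be large. The gain from doing so pays for the linear term, so a fixed degree is enough.

## 4. Lower bounds

A sample of *noisy $k$-XOR* on $m$ variables is a pair $(S,\omega)$, where $S$ is a uniformly random $k$-subset of $\{1,\dots,m\}$ and $\omega=\pm1$. In the planted model, a secret $x\in\{\pm1\}^m$ is drawn uniformly, and each label is $x_S=\prod_{j\in S}x_j$, flipped independently with probability $\eta$. In the null model, the labels are independent fair signs.

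**Noisy XOR conjecture.** *For fixed $k\ge3$, $\eta\in(0,1/2)$ and $\beta<k/2$, every randomized polynomial-time test given $m^\beta$ samples has acceptance probabilities under the two models that differ by $o(1)$.*

Conjectures of this kind go back to Feige (2002) and Alekhnovich (2003). See Bresler and Harbuzova (2026) for a recent account.

Fix $\kappa>1$, $V\ge1$, $B\ge1$ and $K\ge1$, and put
$$\delta=\frac1{200K},\qquad k=\left\lfloor\frac{\log(1+\delta^2q^2V/4)}{4\log(1/q)}\right\rfloor.\tag{4.1}$$

**Theorem 4.1.** *Assume the noisy XOR conjecture. Let $k\ge3$ and $N=\lceil d^a\rceil$, with rational $0<a<k/2-1$. Every polynomial-time estimator satisfies, for all large $d$,*
$$\sup\big\{R(\theta,\hat\theta)-KR^*(\theta)\big\}\ge\frac1{1200k},\tag{4.2}$$
*where the supremum is over all means and covariance matrices satisfying C1–C3.*

Thus even coming within a prescribed factor $K$ of the oracle is hard. The next result needs no conjecture.

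**Theorem 4.2.** *Let $k\ge3$, let $d$ be large and let $N\le d^{k/4-1}$. Then (4.2) holds for every estimator whose coordinates are polynomials in $Y$ of degree at most $\sqrt d/(24k)$, with coefficients depending arbitrarily on the $A_i$.*

Both theorems also hold for the oracle with unrestricted prior covariance, whose risk is no larger. Theorem 3.2 is proved only for diagonal $\Lambda$.

## 5. The effect of correlation

**Corollary 5.1.** *For all $\kappa,V\ge1$ we have $\alpha(\kappa,V)\le25\Omega+5$, and $\alpha(\kappa,V)=0$ if $\kappa\le1+1/(300V)$. Under the noisy XOR conjecture, $\alpha(\kappa,V)\ge c\Omega-2$. Hence, up to absolute constants and under that conjecture,*
$$1+\alpha(\kappa,V)\asymp1+\log(2V)\Big/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

Table 1 lists three scenarios. In each of them the exponent for exhaustive search is zero.

*Table 1. The exponent for polynomial-time estimation. The lower bounds in I and II assume the conjecture.*

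| Scenario | Range | $\alpha(\kappa,V)$ |
|---|---|---|
| I. Strong correlation | $\kappa$ large, any $V\ge1$ | of order $\sqrt\kappa\,\log(2V)$ |
| II. Fixed correlation | $\kappa>1$ fixed, $V\to\infty$ | of order $\log V/\log(1/q)$ |
| III. Weak correlation | $\kappa\le1+1/(300V)$ | $0$ |

Unequal variances alone cost nothing in the exponent. Under the conjecture, strong correlation is costly even when all variances are equal. Any fixed positive level of correlation rules out every polynomial sample size if $V$ is unrestricted.

**Remark 5.1.** Put $\rho=(\kappa-1)/(\kappa+1)$, which for $d=2$ is the bound on the absolute correlation. Then $\rho/2\le q\le\rho$. The size condition of Ghoreishi (2018) reads $\rho\le V^{-1/2}$, and for $V\ge2$ it gives $\Omega\le4$. Under the conjecture, $\alpha$ is bounded on a set of pairs $(\kappa,V)$ if and only if $q\le(2V)^{-u}$ on that set for some $u>0$. So a restriction of this form is necessary for a bounded exponent as the dimension grows.

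The constants in our upper and lower bounds are far apart, and we make no claim about the practical speed of the estimator.

## Appendix

### Proof of Lemma 3.1

The matrix $\tilde G=T^{-1/2}GT^{1/2}$ is symmetric, with spectrum in $\mathcal I=[0,1-1/\kappa]$. For any polynomial $\psi$,
$$\tilde G\psi(Q\tilde G)=\tilde G^{1/2}\psi(\tilde G^{1/2}Q\tilde G^{1/2})\tilde G^{1/2}.$$
Since $0\preceq Q\preceq I$ and $Q$ commutes with $T$,
$$\|G\psi(QG)\|,\ \|G'\psi(QG')\|\le\sqrt V(1-1/\kappa)\max_{\mathcal I}|\psi|.\tag{A.1}$$
Put $W=\kappa G(I-QG)r(QG)$ and $J=\pi(QG')(I-QG')$. We claim that
$$\|W\|\le\tau\sqrt V,\qquad\|J-I\|\le\tau\sqrt V\le1/3.\tag{A.2}$$
For weak correlation, this follows from (A.1) and $\kappa-1\le\tau$. Otherwise $J-I=-r(QG')$. On $\mathcal I$, the second factor of $r$ in (3.1) lies between $0$ and $1/\{\kappa(1-x)\}\le1$. The third has modulus at most $2q^{j_1}\le\tau$. Apply (A.1) to $\kappa(1-x)r(x)$ and to $r(x)/x$.

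Let $P=(I-QG)^{-1}Q/\kappa$, and write $F_b$ for the slope of $b$. Then
$$(I-QG)^{-1}=I+\kappa PG,\qquad(I-QG')P'=Q/\kappa,\qquad P=(I-F_b)AT^{-1}/\kappa,$$
where the last identity uses (2.4). Let $u=b-f$, with slope $F_u$, so that $\nu(u)\le3$. Put
$$\Theta=P-\hat P=-F_uAT^{-1}/\kappa.$$
The second identity gives $D=J\Theta'$. Since $\|A\|^{1/2}\|A^{1/2}T^{-1}\|\le\kappa\sqrt V$, we have
$$\|\Theta\|\le3\sqrt V,\qquad\|A^{1/2}\Theta\|_F\le\sqrt V\,\|F_uA^{1/2}\|_F.$$
As $\|F_uA^{1/2}\|_F^2$ is the variance part of $E|u_i|^2$, it follows that
$$\|D\|\le4\sqrt V,\qquad\|D\varepsilon\|\le\tfrac43\sqrt V\,\|u\|.\tag{A.3}$$

By (2.4), $\varrho=(I-QG)u$. Since $(1-x)p(x)+r(x)=1$,
$$u=p(QG)\varrho+(I+\kappa PG)r(QG)\varrho.$$
Comparing with (3.3), we find
$$g=b-\Theta Wu-\tau D'Df=b-D'z,\qquad z=(J')^{-1}Wu+\tau Df.$$
The first expression gives $\nu(g)\le1+9\tau V+32\tau V\le3/2$.

Let $e=b-\varepsilon$, so that $R(b)=\|e\|^2$ and $f=e+\varepsilon-u$. Then $z=\tau De+z_0$, where
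$$z_0=(J')^{-1}Wu+\tau D(\varepsilon-u).$$
By (A.2) and (A.3), $\|z_0\|\le(\tfrac32+\tfrac43+4)\tau\sqrt V\|u\|\le7\tau\sqrt V\|u\|$. Therefore
$$\begin{aligned}R(g)+\|g-b\|^2-R(b)&=-\tfrac2\tau\langle z-z_0,z\rangle+2\|D'z\|^2\\&\le\tfrac1\tau\|z_0\|^2-\big(\tfrac1\tau-32V\big)\|z\|^2\\&\le49\tau V\|u\|^2\le\tfrac16\|u\|^2.\qquad\square\end{aligned}$$

### Proof of Lemma 3.2

Let $t$ be the $j$th diagonal entry of some $T_i$. By Remark 2.1, there is an integer $0\le l\le C\ell$ with $w=2^lt\in[1/2,3/2]$. The corresponding entry of $I-Q$ is
$$\frac t{\lambda_j+t}=\sum_{h\ge1}w(1-w)^{h-1}\xi_{jlh},\qquad\xi_{jlh}=(1+2^l\lambda_j)^{-h}\in[0,1].$$
The coefficients have absolute sum at most $3$, and stopping at $h=h_0$ gives an error of at most $3\cdot2^{-h_0}$. The variables $\xi_{jlh}$ do not depend on $i$.

Insert the truncated series into (3.3) and expand in the variables $\xi_{jlh}$ and $\mu_j/B$. Let the $\phi_a$ be the coefficients of the monomials. Every monomial takes values in $[-1,1]$.

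All roots of $r$ lie in $\mathcal I$. For the second factor in (3.1), this follows from $\sin^2(\pi/j_0)\ge4/j_0^2\ge1/\kappa$, where $\pi$ denotes the usual constant. Hence the coefficients of $r$ have absolute sum at most $(2\kappa)^s$. Those of $p$ are partial sums of those of $1-r$.

Also $\|G\|\le\sqrt V$ and $\|\hat P\|\le3\sqrt V$, and every product in (3.3) has at most $Cs$ factors. Thus $\sum_a\nu(\phi_a)\le e^{Cs\ell}$, and truncation changes $g$ by at most $e^{Cs\ell}2^{-h_0}$ in $\nu$. This is at most $\gamma$ for some $h_0\le C\ell^2$.

There are at most $C\ell^3$ variables for each coordinate $j$. Outside the weak case, (3.3) has degree at most $s$, so $M\le(Cd\ell^3)^s$. In the weak case,
$$D=Q(I/\kappa+G'\hat P')-\hat P',$$
so $g$ is affine in $Q$, $Q^2$ and $(I-Q)\mu$. Each monomial then has degree at most two and involves at most one coordinate $j$, which gives $M\le Cd\ell^6$. In both cases the expansion uses only sums and products of polynomials with matrix coefficients and polynomially many terms. $\square$

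### Proof of Theorem 3.2

If the stated bound is at least one, it holds because $R(\theta,Y)\le1$. Otherwise, with its constant large enough, we have $s\le\ell$, $M\le n$ and
$$\Delta:=C\ell^2\sqrt{M/n}\le1.$$

*Concentration.* Let $X$ be a normal vector whose covariance has norm at most $9$. Gaussian concentration and the Poincaré inequality (Boucheron et al., 2013) give
$$P\Big\{\big||X|-(E|X|^2)^{1/2}\big|>3+3\sqrt{2x}\Big\}\le2e^{-x}.\tag{A.4}$$
Consider all rules reachable from $0$ by at most $n_0$ feasible choices of rounded coefficients. They form a nonrandom set of at most $e^{CM\ell^3}$ rules, each with $\nu\le2$. By a union bound, with probability at least $1-1/(nB^2)$,
$$\big||X|_n-\|X\|\big|\le\Delta\tag{A.5}$$
for $X=A^{-1/2}\varepsilon$, and for $X=f$ and $X=f-\varepsilon$ with $f$ reachable. We work on this event.

For $j<n_0$, every member of $\mathcal F(f^j)$ is within $\nu$-distance $3\gamma$ of a reachable rule. By (2.3), inequality (A.5) extends to these members with $2\Delta$ in place of $\Delta$. By (2.2), they satisfy
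$$|SURE(f)-R(f)|\le C\Delta\big(1+\min\{|f|_n,\|f\|\}\big).\tag{A.6}$$

*One round.* The set $\mathcal F(f^j)$ contains $0$, and $SURE(f)-SURE(0)\ge|f|_n^2-4$ on it. So the approximate SURE minimizer has $|f|_n^2\le5$. The risk minimizer has $R(f)\le R(0)\le1$, and hence $\|f\|\le2$. Rounding changes either norm by at most $C/n$. Thus $\|f^{j+1}\|\le C$, and (A.6) gives
$$R(f^{j+1})\le\min_{\mathcal F(f^j)}R+C\Delta.\tag{A.7}$$

Let $b$ be the oracle rule and put $d_j=\|f^j-b\|$. Then $d_0\le2$ and $d_j\le C$. By Lemmas 3.1 and 3.2 and (2.3), some $g\in\mathcal F(f^j)$ satisfies
$$R(g)+\|g-b\|^2\le R^*+d_j^2/6+C/n.$$
The midpoint of $g$ and $f^{j+1}$ also belongs to $\mathcal F(f^j)$. Its risk is $\frac12R(g)+\frac12R(f^{j+1})-\frac14\|f^{j+1}-g\|^2$, so (A.7) yields
$$\|f^{j+1}-g\|^2\le2\{R(g)-R(f^{j+1})\}+C\Delta.$$
Since $d_{j+1}^2\le\frac32\|f^{j+1}-g\|^2+3\|g-b\|^2$, we obtain, for an absolute constant $C_1$,
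$$d_{j+1}^2+3\{R(f^{j+1})-R^*-C_1\Delta\}\le\tfrac12d_j^2.$$

*Conclusion.* Either the expression in braces is nonpositive in some round, or $d_j^2$ is at least halved in every round. In the latter case, the expression is at most $2/n$ in the last round. Hence $\min_{j\ge1}R(f^j)\le R^*+C\Delta$.

By (A.6), the selected rule obeys the same bound with a larger constant. By (A.5), so does its realized loss. Off our event the truncated estimator has loss at most $4B^2$, which contributes at most $4/n$ to the risk.

*Running time.* Each round minimizes a convex quadratic in $M\le n$ variables under norm constraints. The feasible set is bounded and contains a ball of radius $e^{-C\ell^2}$ about zero. The ellipsoid method solves this problem to the required accuracy in polynomial time (Grötschel et al., 1988).

For given coefficients, numerical errors in the rules grow by at most a factor $e^{C\ell^2}$ per round, so polynomially many digits suffice. The cutoff in Remark 2.1 and the choice of $l$ in Lemma 3.2 need only be decided approximately. $\square$

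### Proof of Theorem 3.1

Put $\lambda_j/(1+\lambda_j)$ and $\mu_j/B$ on uniform grids of mesh $e^{-C\ell}$, including the endpoints. We have $\|(I-QG)^{-1}\|\le\kappa\sqrt V$. By (2.4) and Remark 2.1, $b^{\Lambda,\mu}$ is therefore Lipschitz in these parameters for the norm $\nu$, with a constant polynomial in $n\kappa VB$. So some grid rule is within $1/n$ of the oracle rule in $\|\cdot\|$.

The grid contains the zero rule. By (A.4), inequality (A.5) holds on the grid with $\Delta=C\sqrt{\ell/N}$, outside an event of probability $1/(nB^2)$. The argument for (A.7), followed by the same passage from risk to realized loss, completes the proof. $\square$

### The construction for Theorems 4.1 and 4.2

With $\delta$ and $k$ as in (4.1), put
$$v=1/V,\quad h=2\log(1/q),\quad\zeta=q/2,\quad t=\sqrt\delta,\quad L=\lfloor d/(4k+3)\rfloor,\quad m=2kL.$$
For large $d$ we have $d\le6kL$. Reserve two coordinate vectors $e_{j,+},e_{j,-}$ for each $j\le m$, and $L$ further triples of coordinate vectors.

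One pair $(\theta_i,A_i)$ is specified by $L$ disjoint $k$-subsets of $\{1,\dots,m\}$, each with a label and its own triple. For a set $S=\{j_1,\dots,j_k\}$ with label $\omega$, call its triple $e_0^{\rm out},e_{k+1}^{\rm in},e_*$, and put
$$e_l^{\rm in}=\frac{e_{j_l,+}+e_{j_l,-}}{\sqrt2},\qquad e_l^{\rm out}=\frac{e_{j_l,+}-e_{j_l,-}}{\sqrt2},\qquad1\le l\le k.$$

The noise pairs $(\langle e_l^{\rm out},\varepsilon\rangle,\langle e_{l+1}^{\rm in},\varepsilon\rangle)$, $0\le l\le k$, are independent, with both variances equal to $v$. Their correlation is $\rho_0=1/\cosh h$ for $l<k$, and $\rho_1=\sqrt{1-\tanh h}\le\rho_0$ for $l=k$. The output noise is
$$\langle e_*,\varepsilon\rangle=\beta_0\langle e_k^{\rm out}-\rho_1e_{k+1}^{\rm in},\varepsilon\rangle+\xi,\qquad\beta_0=\frac\zeta{\sqrt{v\tanh h}},$$
with an independent $\xi\sim N(0,1-\zeta^2)$. The mean on this block is
$$-a_0e_0^{\rm out}+\omega e_*,\qquad a_0=\frac{(1-t)e^{kh}}{t\beta_0}.$$

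Each of the $kL$ unused pairs $(e_{j,+},e_{j,-})$ forms a block with mean zero, variances $v$ and correlation $\rho_0$. Each remaining coordinate forms a block with mean zero and variance $v$. Different blocks are independent.

**Lemma A.1.** *This pair satisfies C2, C3, $\|A_i\|\le3$ and $\theta_i\in[-1,1]^d$. For each $x\in\{\pm1\}^m$ there is a diagonal $\Lambda_x$, not depending on the sets or labels, such that*
$$E|\hat\theta_i^{\Lambda_x,0}-\theta_i|^2\le\sum_S\big\{(\omega-x_S)^2+5\delta\big\}.$$

*Proof.* Output coordinates have variance $1$ and all others have variance $v$, so C3 holds. If the outputs were independent of the rest, the correlation matrix would have spectrum in $[1-\rho_0,1+\rho_0]$. Their canonical correlation with the rest is $\zeta$, so the coupling changes each quadratic form by a factor in $[1-\zeta,1+\zeta]$. Hence $\|A_i\|\le3$, and the condition number of the correlation matrix is at most
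$$\Big(\frac{1+q^2}{1-q^2}\Big)^2\frac{1+\zeta}{1-\zeta}\le\frac\kappa{(1+q)^2}\,(1+2q)\le\kappa.$$

Let $\Lambda_x$ be $\infty$ on the coordinates $e_{j,x_j}$, a constant $\lambda$ on the outputs, and zero elsewhere. Fix a block and write $\sigma_l=x_{j_1}\cdots x_{j_l}$, with $\sigma_0=1$. Under the working prior, the components of the mean along $e_l^{\rm in}$ and $e_l^{\rm out}$ are $\sigma_{l-1}y_l$ and $\sigma_ly_l$, with a flat prior on $y\in\mathbb R^k$.

First omit the output observation. The posterior of $y$ is $N(\bar y,\Gamma)$, where $\bar y$ is the generalized least squares estimate. Under the true mean, $\bar y$ has covariance $\Gamma$, and its expectation minimizes
$$\sum_{l=0}^{k-1}\frac{y_l^2-2\rho_0y_ly_{l+1}+y_{l+1}^2}{v\tanh^2h}+\frac{y_k^2}{v\tanh h},\qquad y_0=a_0.$$
The matrix of the quadratic part is $\Gamma^{-1}$. The normal equations are
$$2y_l=\rho_0(y_{l-1}+y_{l+1})\quad(l<k),\qquad(1+\tanh h)y_k=\rho_0y_{k-1}.$$
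Substitution verifies that
$$E\bar y_l=a_0e^{-lh},\qquad\Gamma_{ll'}=v\tanh h\,\sinh(lh)\,e^{-l'h}\quad(l\le l').$$
In particular, $\Gamma_{ll}\le\frac12v\tanh h$.

Now include the output through
$$Z=\langle e_*,Y\rangle-\beta_0\langle e_k^{\rm out}-\rho_1e_{k+1}^{\rm in},Y\rangle.$$
Under the working prior, $Z=\theta_*-\beta_0x_Sy_k+\xi$ with $\theta_*\sim N(0,\lambda)$. Put
$$U=Z+\beta_0x_S\bar y_k,\qquad w=1-\zeta^2+\beta_0^2\Gamma_{kk}\in[3/4,1],$$
and choose $\lambda$ so that $\lambda/(\lambda+w)=t$. The posterior means are
$$\hat\theta_*=tU,\qquad\hat y_l=\bar y_l-\frac{\beta_0x_S\Gamma_{lk}}{\lambda+w}\,U.$$
Under the true mean, $Z=\omega+\xi$. So $U$ has mean $\omega+x_S(1-t)/t$ and variance $w$. Hence
$$E(\hat\theta_*-\omega)^2\le(\omega-x_S)^2+\delta,\qquad EU^2\le2/t^2.$$

It remains to bound the error on the other coordinates. By (4.1),
$$X:=\frac{v(e^{2kh}-1)}{t^2\zeta^2}\le\delta,\qquad kvh\le t^2X/8.$$
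The inequalities $\tanh h\le1-e^{-2kh}$ and $2\tanh h\le2h\le e^{2h}-1$ give
$$a_0^2\le X,\qquad2\sum_l(E\bar y_l)^2\le X,\qquad2\sum_l\Gamma_{ll}\le t^2X/8.$$
In particular, $a_0\le1$. Since $\Gamma_{lk}^2\le\Gamma_{ll}\Gamma_{kk}$ and $\beta_0^2\Gamma_{kk}\le1/8$, we also have $2\sum_lE(\hat y_l-\bar y_l)^2\le X/8$.

An unused pair has risk $v(1-\rho_0^2)\le vh$, and there are $k$ such pairs per set. The risk outside the output, per set, is therefore at most
$$a_0^2+2\sum_lE\hat y_l^2+kvh\le X+2\big(X+\tfrac X8+\tfrac X8\big)+\tfrac X8\le4\delta.\qquad\square$$

Dividing the observations by two gives C1 and divides all risks by four. We work on the undivided scale, where it suffices to prove (4.2) with right side $1/(300k)$.

We need one fact about random labels. Suppose the $NL$ labels are independent fair signs, independent of the sets. The data depend on each label only through its own $Z=\omega+\xi$. Given the data, the labels are independent. For each label, the smaller of its two posterior probabilities is a function of its $Z$, with expectation
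$$\Phi\big(-1/\sqrt{1-\zeta^2}\big)\ge\Phi(-2/\sqrt3)>0.124.$$
A wrong sign at an output costs at least one unit of squared error. Apply Hoeffding's inequality first to the $Z$'s, and then to the labels given the data. For every estimator, as $NL\to\infty$,
$$\sum_i|\hat\theta_i-\theta_i|^2\ge0.12NL\quad\text{in expectation and with probability }1-o(1).\tag{A.8}$$

### Proof of Theorem 4.1

Suppose (4.2) fails for infinitely many $d$. Pass to a subsequence on which $d$ has a fixed residue modulo $4k+3$, so that $m$ determines $d$. We construct a test for noisy $k$-XOR with $\eta=\delta/4$.

For each $i\le N$, read samples and keep those whose set is disjoint from the sets already kept for this $i$, until $L$ have been kept. At most $m/2$ variables are occupied, so for large $m$ each sample is kept with probability at least $3^{-k}$. With probability $1-o(1)$, a total of $2\cdot3^kNL$ samples suffices. This is at most $m^\beta$ for large $m$, for any fixed $\beta\in(a+1,k/2)$. The selection does not look at the labels.

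Build the pairs $(\theta_i,A_i)$, simulate $Y$ to the precision that the estimator reads, and run the estimator. The test knows $\theta$. It accepts if the total squared error is below $0.12NL$.

In the null model, (A.8) shows that the test accepts with probability $o(1)$. In the planted model, $E(\omega-x_S)^2=\delta$. Lemma A.1 and the assumed risk bound then give an expected total squared error of at most
$$6K\delta NL+\frac{Nd}{300k}\le0.05NL.$$
By Markov's inequality, the test accepts with probability at least $7/12-o(1)$. This contradicts the conjecture. $\square$

### Proof of Theorem 4.2

Let $D_0=\lfloor\sqrt d/(24k)\rfloor$. For each $i$ independently, draw $kL$ variables without replacement and split them into $L$ consecutive sets.

Fix $j\le2D_0$ of the $NL$ sets. If their symmetric difference is empty, their $jk$ positions can be paired so that paired positions hold the same variable. There are at most $(jk)^{jk/2}$ pairings. Exposing the positions in order shows that each pairing has probability at most $(2/m)^{jk/2}$.

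Since $m\ge d/3$ and $NL\le d^{k/4}$, the probability that some nonempty collection of at most $2D_0$ sets has empty symmetric difference is at most
$$\sum_{j=1}^{2D_0}\big\{NL(2jk/m)^{k/2}\big\}^j\le\sum_{j\ge1}2^{-jk/2}<1.$$
Fix sets for which this does not happen. They determine the $A_i$.

For uniform $x$, the labels $\omega=x_S$ are now $2D_0$-wise independent fair signs. The mean $\theta$ is affine in the labels. So the risk of an estimator of degree at most $D_0$ is a polynomial of degree at most $2D_0$ in them. Its average over $x$ therefore equals its average over fully independent labels.

By (A.8), the total risk is at least $0.12NL$ for some $x$. By Lemma A.1, $K$ times the total oracle risk at that $x$ is at most $0.025NL$. The difference exceeds $Nd/(300k)$. $\square$

### Proof of Corollary 5.1

Theorem 3.2 gives $\alpha\le s-1$, which with (3.2) proves the upper bounds. For the lower bound we may assume $\kappa>1$. Take $K=1$ and $c_0=\delta^2/4$. Theorem 4.1 gives $\alpha\ge k/2-1$, an inequality that is trivial for $k\le2$. Now $1+c_0q^2V\ge q^2(1+c_0V)$ and $\log(1+c_0V)\ge\frac12c_0\log(2V)$. Hence
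$$\alpha\ge\frac{\log(1+c_0V)}{8\log(1/q)}-\frac74\ge\frac{c_0}{16}\,\Omega-2.\qquad\square$$
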